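\documentclass{article}

\usepackage{amsmath,amssymb,amsthm,natbib}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks,citecolor=blue,linkcolor=black]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}

\newcommand{\D}{\mathcal{D}}
\newcommand{\dt}{\mathcal{D}_{\textnormal{train}}}
\newcommand{\dc}{\mathcal{D}_{\textnormal{cal}}}
\newcommand{\nt}{n_{\textnormal{train}}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\ta}{\tilde{\alpha}}
\newcommand{\ch}{\widehat{C}}
\newcommand{\EE}[1]{\mathbb{E}\left[{#1}\right]}
\newcommand{\EEst}[2]{\mathbb{E}\left[{#1}\,\middle|\,{#2}\right]}
\newcommand{\One}[1]{\mathbf{1}\left\{{#1}\right\}}

\title{A short proof of the $L^k$-coverage guarantee}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

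\maketitle

\begin{abstract}
We revisit the theorem of Lee and Ren that a suitably calibrated prediction set controls the $L^2$-norm of its function-weighted conditional miscoverage, for every data distribution and every sample size. Their proof compares the procedure with an oracle threshold, and then treats the estimated normalizing constant by a separate exchangeability calculation. We replace both parts by one lemma whose proof is a single chain of inequalities. Two observations make this possible. The oracle is unnecessary, since one can let each block of data play the role of the test block and keep the smallest of the resulting thresholds. Moreover, the squared normalizing constant is itself a calibration threshold, for the loss $u/t$. The proof is self-contained, and it also gives the guarantee for every integer $k\ge1$ and every block size $r\ge k$.
\end{abstract}

\section{Introduction}

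Suppose that labeled points $(X_1,Y_1),\dots,(X_n,Y_n)$ are used to build a set $\ch(X_{n+1})$ that should contain the outcome of a further point from the same distribution. Conformal prediction \citep{vovk2005} ensures that
\[\mathbb{P}\{Y_{n+1}\notin\ch(X_{n+1})\}\le\alpha,\]
but this average leaves room for poor coverage in parts of the feature space. \citet{leeren2025} reweight the miscoverage by a random function, such as a kernel with a random center, and give a procedure that bounds the second moment of the reweighted rate by $\alpha^2$. The purpose of this note is to give a simpler proof of that result, for the same procedure and under the same assumptions.

\subsection{Notations}
Let $[n]=\{1,\dots,n\}$ and $\min\varnothing=\infty$. For a random variable $V$, let $\|V\|_k=\EE{|V|^k}^{1/k}$, with the expectation over all randomness. Every map is taken to be jointly measurable in its arguments.

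\subsection{Problem setup}
The training data $\dt=(X_i',Y_i')_{i\in[\nt]}$, the calibration data $\dc=(X_i,Y_i)_{i\in[n]}$, and the fresh points $(X_{n+1},Y_{n+1}),(X_{n+2},Y_{n+2}),\dots$ are i.i.d.\ from an arbitrary distribution $P$ on $\X\times\Y$. A score $s:\X\times\Y\to[0,\infty)$ is fitted to $\dt$ in any way.

We fix a level $\alpha\in(0,1)$, a class $\F$ of functions $\X\to[0,b]$ with $0<b<\infty$, and a distribution $P_f$ on $\F$. The functions $f,f_1,\dots,f_m$ are drawn i.i.d.\ from $P_f$, independently of all data points, and we put $\D=(\dt,\dc,f_1,\dots,f_m,f)$.\footnote{\citet{leeren2025} introduce their weights as nonnegative functions, without repeating this condition in their theorem. Appendix~\ref{app:sign} shows that the theorem needs it.}

\subsection{Overview of results and contributions}

\noindent\textbf{Calibration without an oracle.}
Lemma~\ref{lem:swap} turns a bound on the total loss of an exchangeable sample into a bound on the expected test loss. Its proof evaluates the given rule on swapped samples and takes the least of finitely many values. No second calibration rule has to be defined or analyzed.

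\medskip
\noindent\textbf{One argument for the threshold and the normalizer.}
The procedure is specified by two formulas, one for the threshold and one for the normalizing constant. Each formula supplies the hypothesis of Lemma~\ref{lem:swap}, and the two conclusions together are the theorem. Appendices~\ref{app:lemma} and~\ref{app:main} contain the whole proof.

\medskip
\noindent\textbf{Higher moments and larger blocks.}
The same argument proves a statement that contains all three theorems of \citet{leeren2025}.

\subsection{Related work}

Coverage conditional on the test feature cannot in general be achieved by informative distribution-free methods \citep{vovk2012,barber2021}. Weighted relaxations have been developed by \citet{hore2023} and \citet{gibbs2025}, among others. Controlling a second moment through pairs of observations is an idea of \citet{lee2023}. We take from \citet{leeren2025} this step and the division of the remaining task into the two inequalities in~\eqref{eqn:chain}.

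The only earlier proof of Theorem~\ref{thm:main} that we know is the original one. Its central step is the oracle argument of conformal risk control \citep{crc2024}, which is also the argument used by \citet[Chapter~10]{book2024} and \citet{feldman2026}. As a statement, Lemma~\ref{lem:swap} is a variant of conformal risk control, and we do not claim it as a new principle.

The closest argument to ours is that of \citet[Theorem~1 and Proposition~1]{angelopoulos2026}. He writes the test risk as an average of leave-one-out losses and observes that each leave-one-out threshold is feasible for the full sample; see also \citet[Lemma~3.1]{bai2026} for the averaging step. He then compares these thresholds with a full-sample reference algorithm, whose validity is a separate input. We use his first two steps and dispense with the reference algorithm by choosing an extreme index. Such a choice is familiar from weighted rank inequalities, such as that of \citet{harrison2012}. Finally, the inequality for the normalizer is a form of the validity of conformal e-values \citep{vovk2020}. Here it follows from the same lemma. None of these results is invoked in our proofs.

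\section{Inferential target}

Given a threshold $\hat t\in[0,\infty]$ computed from $\D$, the prediction set and its conditional miscoverage rate are
\[\ch(x)=\{y\in\Y:s(x,y)\le\hat t\},\qquad
\alpha_\D(x)=\mathbb{P}\{Y_{n+1}\notin\ch(X_{n+1})\mid X_{n+1}=x,\D\}.\]
Let $\gamma(f)>0$ be an estimate of the mean of $f$ computed from $\dt$. The function-weighted miscoverage rate is
\begin{equation}\label{eqn:target}
\ta_\D(f)=\EEst{\frac{f(X_{n+1})}{\gamma(f)}\,\alpha_\D(X_{n+1})}{\D}
=\int\frac{f(x)}{\gamma(f)}\,\One{s(x,y)>\hat t}\,\mathrm{d}P(x,y),
\end{equation}
where the second equality is the tower property. The \emph{$L^k$-coverage guarantee} is the inequality $\|\ta_\D(f)\|_k\le\alpha$.

\section{\texorpdfstring{$L^k$}{Lk}-coverage control from a single lemma}

\subsection{The procedure with \texorpdfstring{$L^2$}{L2}-coverage guarantee}

We recall the construction of \citet{leeren2025}. Set $m=\lfloor n/2\rfloor$ and $M=\lfloor\nt/2\rfloor$. For $g\in\F$, the normalizer $\gamma(g)>0$ is given by
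\begin{equation}\label{eqn:gamma}
(M+1)\,\gamma(g)^2=b^2+\sum_{l=1}^M g(X_{2l-1}')\,g(X_{2l}').
\end{equation}
A \emph{block} $\xi=(g,x_1,y_1,x_2,y_2)$ consists of a function and two labeled points. Its weight, and the indicator that both points are missed at threshold $t$, are
\[w(\xi)=\frac{g(x_1)g(x_2)}{\gamma(g)^2}\in[0,M+1],\qquad
z(\xi,t)=\One{s(x_1,y_1)>t,\ s(x_2,y_2)>t}.\]
The calibration blocks are $\xi_i=(f_i,X_{2i-1},Y_{2i-1},X_{2i},Y_{2i})$ for $i\in[m]$. Writing $W_i=w(\xi_i)$ and $Z_i(t)=z(\xi_i,t)$, the threshold is
\begin{equation}\label{eqn:that}
\hat t=\min\left\{t\ge0:\ \frac{b^2}{\gamma(f)^2}+\sum_{i=1}^m W_iZ_i(t)\le\alpha^2\sum_{i=1}^m W_i\right\}.
\end{equation}
This is their rule with the denominator cleared. It is well defined because each $Z_i$ is a right-continuous step function.

\subsection{Theoretical guarantees}

\begin{theorem}[{\citealp[Theorem~1]{leeren2025}}]\label{thm:main}
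For every distribution $P$, the normalizer~\eqref{eqn:gamma} and the threshold~\eqref{eqn:that} give $\|\ta_\D(f)\|_2\le\alpha$.
\end{theorem}

We derive the theorem by applying the following lemma twice.

\begin{lemma}\label{lem:swap}
Let $\xi_0,\dots,\xi_N$ be exchangeable, and let $\ell(\xi,t)$ be a bounded function that is nonincreasing in $t$ on an interval $I\subseteq[0,\infty]$. For any statistic $T=T(\xi_0,\dots,\xi_N)$ with values in $I$,
\[\sum_{i=0}^N\ell(\xi_i,T)\le0\ \text{ almost surely}\qquad\Longrightarrow\qquad\EE{\ell(\xi_0,T)}\le0.\]
\end{lemma}

Both proofs are given in Appendix~\ref{app:proofs}. The statistic $T$ is allowed to depend on $\xi_0$. This matters because $\hat t$ depends on $f$, which belongs to the test block.

\begin{remark}[The normalizer as a threshold]
With $U_l=f(X_{2l-1}')f(X_{2l}')$, definition~\eqref{eqn:gamma} can be written as
\[\gamma(f)^2=\min\left\{t>0:\ \frac{b^2}{t}+\sum_{l=1}^M\frac{U_l}{t}\le M+1\right\}.\]
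This has the same form as~\eqref{eqn:that}: the observed losses, together with the worst possible test loss, must fit within a budget. That is why one lemma handles both formulas.
\end{remark}

\begin{remark}[Comparison with the original proof]
After expressing $\ta_\D(f)^2$ through two fresh points, the original proof
(i) defines an oracle threshold on $m+1$ blocks,
(ii) compares it with $\hat t$ and transfers the loss to it,
(iii) uses its permutation invariance to average over blocks,
(iv) sets aside the case of zero total weight,
(v) converts the average weight back to the test weight, and
(vi) bounds the mean of that weight by altering its denominator and symmetrizing over training pairs.
Here these six steps are replaced by the display~\eqref{eqn:swap} and two checks of its hypothesis. Quoting weighted conformal risk control would only move (i)--(v) into the citation, and would leave (vi).
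\end{remark}

\subsection{Extension}

Fix integers $r\ge k\ge1$, and now set $m=\lfloor n/r\rfloor$, $M=\lfloor\nt/k\rfloor$, and
\begin{equation}\label{eqn:gamma_k}
(M+1)\,\gamma(g)^k=b^k+\sum_{l=1}^M\prod_{j=1}^k g(X'_{(l-1)k+j}).
\end{equation}
For a block $\xi=(g,(x_j,y_j)_{j\in[r]})$ with $r$ points, define
\[w(\xi)=\binom rk^{-1}\sum_{J}\prod_{j\in J}\frac{g(x_j)}{\gamma(g)},\qquad
v(\xi,t)=\binom rk^{-1}\sum_{J}\prod_{j\in J}\frac{g(x_j)}{\gamma(g)}\One{s(x_j,y_j)>t},\]
where $J$ ranges over the $k$-element subsets of $[r]$. Let $\xi_i$ consist of $f_i$ and the calibration points $(i-1)r+1,\dots,ir$, and put $B=b^k/\gamma(f)^k$.

\begin{theorem}\label{thm:general}
With the normalizer~\eqref{eqn:gamma_k}, the threshold
\[\hat t=\min\left\{t\ge0:\ B+\sum_{i=1}^m v(\xi_i,t)\le\alpha^kA\right\}\]
gives $\|\ta_\D(f)\|_k\le\alpha$ for each of the choices
\[\textnormal{(a)}\ A=\sum_{i=1}^m w(\xi_i),\qquad
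\textnormal{(b)}\ A=B+\sum_{i=1}^m w(\xi_i),\qquad
\textnormal{(c)}\ A=m+1.\]
\end{theorem}

Choice (a) gives Theorem~2 of \citet{leeren2025} when $k=2$, and their Theorem~3 when $r=k$.\footnote{Their Appendix~B prints $f_i/\gamma(f)$ for the normalized function. We read this as $f_i/\gamma(f_i)$, in agreement with their procedure for $k=2$.} Choice (c) with $r=k=2$ is the alternative threshold in their Remark~4. Choice (b) adds the bound on the test weight to the total weight, in the manner of weighted conformal prediction \citep{tibshirani2019}. Its threshold is never larger than that of (a).

\section{Discussion}

The original proof of Theorem~\ref{thm:main} is already elementary, so the gain here lies in having fewer objects and fewer steps. The oracle threshold disappears, and calibration and normalization become two instances of one argument. Lemma~\ref{lem:swap} asks for no continuity of the loss, and no symmetry or minimality of the rule. A modified procedure can therefore be validated by checking inequalities between finite sums, as in the proof of Theorem~\ref{thm:general}.

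\appendix

\section{Necessity of the sign condition}\label{app:sign}

For signed functions, the right side of~\eqref{eqn:gamma} can be negative. The next result, which is not used elsewhere, shows that the guarantee can fail even when it is positive.

\begin{proposition}\label{prop:sign}
Theorem~\ref{thm:main} is false for functions with values in $[-b,b]$, even if $\gamma(f)^2>0$ for every training sample.
\end{proposition}

\begin{proof}[Proof of Proposition~\ref{prop:sign}]
Take $\nt=2$ and $n=2m$ with $m\alpha^2\ge1$. Let $X\sim\textnormal{Bernoulli}(3/4)$ and $Y\sim\textnormal{Unif}([0,1])$ be independent, and let $s(x,y)=y$. For $\epsilon\in(0,1)$, let $\F$ consist of the single function with $f(1)=1$ and $f(0)=\epsilon-1$. Then $b=1$, $\gamma(f)^2\ge\epsilon/2$, and $\EE{f(X)}\ge1/2$.

With probability $(3/8)^{n+1}$, we have $X_1'\ne X_2'$, and $X_i=1$ and $Y_i\le1/2$ for all $i\in[n]$. On this event $\gamma(f)^2=\epsilon/2$ and every $W_i$ equals $2/\epsilon$, so $\hat t\le1/2$. By~\eqref{eqn:target}, on the same event,
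\[\ta_\D(f)^2=\frac{\EE{f(X)}^2(1-\hat t)^2}{\gamma(f)^2}\ge\frac1{8\epsilon}.\]
Hence $\|\ta_\D(f)\|_2\to\infty$ as $\epsilon\to0$.
\end{proof}

\section{Proof of Theorems}\label{app:proofs}

\subsection{Proof of Lemma~\ref{lem:swap}}\label{app:lemma}

For $0\le j\le N$, let $T_j$ be the value of $T$ after $\xi_0$ and $\xi_j$ are swapped. A swap preserves the joint law and only reorders the losses. Thus, almost surely, $\sum_i\ell(\xi_i,T_j)\le0$ holds for every $T_j$, and in particular for the smallest one. By exchangeability and then monotonicity,
\begin{equation}\label{eqn:swap}
(N+1)\,\EE{\ell(\xi_0,T)}=\EE{\sum_{i=0}^N\ell(\xi_i,T_i)}\le\EE{\sum_{i=0}^N\ell\Big(\xi_i,\min_jT_j\Big)}\le0,
\end{equation}
as claimed. \qed

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

Add the test block $\xi_0=(f,X_{n+1},Y_{n+1},X_{n+2},Y_{n+2})$, with $W_0=w(\xi_0)$ and $Z_0(t)=z(\xi_0,t)$. Given $\D$, its two points are independent draws from $P$, so~\eqref{eqn:target} yields $\ta_\D(f)^2=\EEst{W_0Z_0(\hat t)}{\D}$. It therefore suffices to show that
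\begin{equation}\label{eqn:chain}
\EE{W_0Z_0(\hat t)}\le\alpha^2\,\EE{W_0}\le\alpha^2.
\end{equation}

For the first inequality, condition on $\dt$. Then $w$ and $z$ are fixed, the blocks $\xi_0,\dots,\xi_m$ are i.i.d., and $\hat t$ is a function of them. Since $0\le W_0\le b^2/\gamma(f)^2$, definition~\eqref{eqn:that} gives
\[\sum_{i=0}^m W_i\big(Z_i(\hat t)-\alpha^2\big)\le0,\]
which also holds when $\hat t=\infty$ because $Z_i(\infty)=0$. Apply Lemma~\ref{lem:swap} with $\ell=w\cdot(z-\alpha^2)$ and $T=\hat t$.

For the second inequality, condition on $f$ instead. Then $U_0=f(X_{n+1})f(X_{n+2})$ and $U_l=f(X_{2l-1}')f(X_{2l}')$, $l\in[M]$, are i.i.d.\ in $[0,b^2]$, and $\gamma(f)^2$ is a function of them. Since $U_0\le b^2$, definition~\eqref{eqn:gamma} gives
\[\sum_{l=0}^M\left(\frac{U_l}{\gamma(f)^2}-1\right)\le0.\]
Apply Lemma~\ref{lem:swap} with $\ell(u,t)=u/t-1$ and $T=\gamma(f)^2\in[b^2/(M+1),b^2]$. As $W_0=U_0/\gamma(f)^2$, this gives $\EE{W_0}\le1$. \qed

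\subsection{Proof of Theorem~\ref{thm:general}}

Let $\xi_0$ consist of $f$ and $r$ fresh points. Each product in $v(\xi_0,\hat t)$ has $k$ factors that are independent given $\D$, each with conditional mean $\ta_\D(f)$. Hence $\|\ta_\D(f)\|_k^k=\EE{v(\xi_0,\hat t)}$. Note also that $0\le v\le w\le M+1$, $w(\xi_0)\le B$, and $v(\cdot,\infty)=0$.

For (a) and (b), we have $v(\xi_0,\hat t)-\alpha^kw(\xi_0)\le(1-\alpha^k)B$. If $\hat t<\infty$, it follows that
\[\sum_{i=0}^m\big(v(\xi_i,\hat t)-\alpha^kw(\xi_i)\big)
\le B+\sum_{i=1}^m v(\xi_i,\hat t)-\alpha^k\Big(B+\sum_{i=1}^m w(\xi_i)\Big)\le0.\]
The left side is also nonpositive if $\hat t=\infty$. Lemma~\ref{lem:swap}, applied given $\dt$ with $\ell=v-\alpha^kw$ and $T=\hat t$, yields $\EE{v(\xi_0,\hat t)}\le\alpha^k\,\EE{w(\xi_0)}$.

Next, let $U_0=\prod_{j=1}^k f(X_{n+j})$, and let $U_1,\dots,U_M$ be the products in~\eqref{eqn:gamma_k} for $g=f$. The products in $w(\xi_0)$ all have the same law, so $\EE{w(\xi_0)}=\EE{U_0/\gamma(f)^k}$. Given $f$, the $U_l$ are i.i.d.\ in $[0,b^k]$, and $\sum_{l=0}^MU_l\le(M+1)\gamma(f)^k$. Lemma~\ref{lem:swap} with $\ell(u,t)=u/t-1$ and $T=\gamma(f)^k\in[b^k/(M+1),b^k]$ gives $\EE{w(\xi_0)}\le1$, which settles (a) and (b).

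For (c), the bound $v(\xi_0,\hat t)\le B$ gives $\sum_{i=0}^m(v(\xi_i,\hat t)-\alpha^k)\le0$, and this again holds when $\hat t=\infty$. Apply Lemma~\ref{lem:swap} given $\dt$, with $\ell=v-\alpha^k$ and $T=\hat t$. \qed

\end{document}
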